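# OPTIMAL AIC-TYPE BOUNDS FOR NESTED LINEAR MODELS WITH COMPLEX SURVEY DATA

Claude

*Autonomous unpublished manuscript*

The design-based AIC charges an average design effect for each parameter in a model. We ask how small the charge can be when a predictor must do as well as every model in a nested list, none of which need be true. In the Gaussian approximation to a complex sample, with any known nonsingular design effect matrix, we characterize all attainable charges up to a universal constant. The characterization is a Kraft inequality built from trimmed design effects. A corresponding sufficient condition holds without normality for replicated designs. We then treat linear regression under with-replacement sampling from a known frame, with bounded conditional second moments and regressors that are comparably dispersed at every weight. For long lists and large samples, the best charge per parameter has the order of the cube root of the expected product of the three smallest of four independent weights. This can be finite when Kish's design effect is infinite.

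KEY WORDS: AIC; Design effect; Kraft inequality; Model selection; Oracle inequality; Weight trimming.

## 1. INTRODUCTION

Regression models are routinely fitted to survey data, often to predict the responses of people who were not sampled. The analyst seldom believes any of the candidate models. The hope is to predict about as well as the best of them, after an allowance for its size. Under random sampling this hope is well founded. AIC (Akaike 1974) estimates a model's approximation error plus one unit per parameter. For nested linear models with Gaussian errors, a single predictor achieves the approximation error of every model plus a constant number of units per parameter (Leung and Barron 2006).

Lumley and Scott (2015) extended AIC to complex samples. Their criterion, dAIC, replaces the number of parameters $p$ by $p\bar\delta$, where $\bar\delta$ is the mean generalized design effect of Rao and Scott (1984). This is the correct allowance for a pseudo-likelihood fit (see also Holbrook, Lumley, and Gillen 2020). It leaves open whether the allowance is imposed by the design or only by the method of fitting. The question matters because variable weights can make $\bar\delta$ very large.

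Existing theory does not settle it. Oracle inequalities for correlated or heteroskedastic errors start from given estimators and bound the extra cost of choosing or combining them (Cavalier and Golubev 2006; Dalalyan and Salmon 2012; Gendre 2014). In the related literature on covariate shift, Shimodaira (2000) selects a power of the weights, and Zhang, Xie, and Zhang (2026) use model averaging. Ge et al. (2023) show that weighted likelihood is a minimax estimator of the parameter in certain misspecified problems. A predictor need not belong to any candidate model, however, and this freedom helps even under random sampling (Mourtada and Gaïffas 2022).

In this paper, we allow all predictors. For nested linear models in the Gaussian approximation with known covariance, we determine every attainable allowance up to a universal constant. Besides the cost of fitting each model, there is a cost of not knowing which model to fit. Unlike its counterpart under random sampling, this second cost can exceed the first by an arbitrarily large factor.

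We then give a finite-sample version that uses only second moments and a few independent replicates. Applied to with-replacement sampling from a known frame, with bounded conditional second moments and comparably dispersed regressors, it identifies the order of the best charge per parameter over long lists:

$$
\left\{E\,\frac{w_1w_2w_3w_4}{\max_i w_i}\right\}^{1/3}.
$$

Here the $w_i$ are the relative weights of four independent population members. Rules that select or average fits of the listed models, dAIC among them, must pay the order of Kish's (1965) design effect $Ew$. Two examples show how far apart these quantities can be.

## 2. BASIC SETUP

We begin with the approximation that Lumley and Scott use to derive their BIC. A maximal model with $d$ parameters has pseudo-likelihood estimate $\widehat\theta\sim N(\theta,V/n)$ and information matrix $\mathcal I$. To second order, $2n$ times the excess Kullback–Leibler loss of a value $\tilde\theta$ is $n(\tilde\theta-\theta)^T\mathcal I(\tilde\theta-\theta)$. Setting $Z=\sqrt n\,\mathcal I^{1/2}\widehat\theta$ and $\mu=\sqrt n\,\mathcal I^{1/2}\theta$ gives

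$$
Z\sim N(\mu,W),\qquad W=\mathcal I^{1/2}V\mathcal I^{1/2}, \tag{1}
$$

with loss $\|\widehat\mu-\mu\|^2$. The eigenvalues of $W$ are the generalized design effects, which reflect stratification and clustering as well as weighting. In section 3.1 we take (1) as exact, with $W$ known and positive definite.

The candidate models are nested subspaces of $\mathbb R^d$, with orthogonal projections $P_1\preceq\cdots\preceq P_M$ and dimensions $p_m$. The maximal model need not be among them. Write $Q_m=I-P_m$ and $\Delta_m=P_mWP_m$. The pseudo-likelihood fit $P_mZ$ has risk

$$
\|Q_m\mu\|^2+\operatorname{tr}\Delta_m=\|Q_m\mu\|^2+p_m\bar\delta_m,
$$

and dAIC estimates this without bias, apart from a common constant.

Call a vector $\lambda=(\lambda_1,\dots,\lambda_M)$ of positive penalties *attainable* if some predictor $\widehat\mu$, possibly randomized, satisfies

$$
E_\mu\|\widehat\mu-\mu\|^2\le\min_m\{\|Q_m\mu\|^2+\lambda_m\}\quad\text{for all }\mu\in\mathbb R^d. \tag{2}
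$$

The coefficient of the approximation error must be exactly one. For a fixed false model, $\|Q_m\mu\|^2$ is of order $n$, so any larger coefficient would swamp the penalty.

Let $S_u$ project onto the eigenvectors of $W$ with eigenvalues at most $u$, and put $\bar S_u=I-S_u$ and $W_u=WS_u$. When the design effects come from weighting alone, $S_u$ discards units with weight above $u$. Define the *trimmed design effect matrix* and two summaries of it:

$$
\Delta_m(u)=P_mW_uP_m,\qquad F_m(u)=\operatorname{tr}\{\Delta_m(u)^2\},\qquad H_m=\int_0^\infty F_m(u)\frac{du}{u^2}.
$$

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

## 3. ATTAINABLE PENALTIES

### 3.1 A Kraft inequality

For a penalty vector $\lambda$, put

$$
L_m(u)=\min\left\{\frac{\lambda_m^2}{F_m(u)},\frac{\lambda_m}{\|\Delta_m(u)\|}\right\},\qquad
\mathcal K(\lambda)=\int_0^\infty\max_m\{F_m(u)e^{-L_m(u)}\}\frac{du}{u^2},
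$$

with terms for which $F_m(u)=0$ taken as zero. Consider the conditions

$$
H_m\le\lambda_m\ \text{ for all }m,\qquad \mathcal K(\lambda)\le\min_m\lambda_m. \tag{3}
$$

**Theorem 1.** *In experiment (1), the following hold for every positive definite $W$ and every finite nested list of models.*

*(a) If $\lambda$ is attainable, then $H_m\le4\lambda_m$ for all $m$ and $\mathcal K(4\lambda)\le220\min_m\lambda_m$. In particular, $220\lambda$ satisfies (3).*

*(b) If $\lambda$ satisfies (3), then $C\lambda$ is attainable, where $C$ is a universal constant.*

Proofs of the theorems are in the appendix. The first condition in (3) concerns one model at a time. The second carries the content about model selection.

To interpret it, suppose $\mu=0$. Then $\|P_mS_uZ\|^2$ is a weighted sum of $\chi^2_1$ variables, as in a Rao–Scott test, and $e^{-L_m(u)}$ bounds the chance that it exceeds its mean by $4\lambda_m$. The integral adds up the cost of such false alarms over all trimming levels. This cost must fit within the smallest penalty. Sums of exponentials of Kraft type are familiar sufficient conditions in model selection (Barron, Birgé, and Massart 1999). Condition (3) is also necessary.

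Formula (A1) below shows that $H_m\le p_m\bar\delta_m$, with equality when $W$ commutes with $P_m$. It also shows that the two differ by at most the condition number of $W$. For designs with comparable design effects, therefore, the order of the dAIC allowance cannot be improved. In general we have the following explicit choice.

**Corollary 1.** *In the setting of Theorem 1, let $P_1\ne0$ and $x_m=\log(H_m/H_1)$. A universal multiple of the following penalty is attainable:*

$$
H_m+\{x_m\operatorname{tr}(\Delta_m^2)\}^{1/2}+x_m\|\Delta_m\|.
$$

*Proof.* Take $\lambda_m=4H_m+\{2x_m\operatorname{tr}(\Delta_m^2)\}^{1/2}+2x_m\|\Delta_m\|$, so that $e^{-L_m(u)}\le(H_1/H_m)^2$. Since $F_m(u)$ is nondecreasing in $m$, the models with $2^i\le H_m/H_1<2^{i+1}$ contribute at most $4^{-i}2^{i+1}H_1$ to $\mathcal K(\lambda)$. Summing over $i\ge0$ gives $\mathcal K(\lambda)\le4H_1=\min_m\lambda_m$. ∎

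### 3.2 Replicated designs

Our predictor uses normality only to split the data and to control some tests. Independent replicates can do both jobs.

**Theorem 2.** *Let $\nu\ge2$ be an integer. Suppose we observe $4\nu+3$ independent vectors, each with mean $\mu$ and covariance matrix at most a known positive definite $W$. If the models are nested, $H_m\le\lambda_m$ for all $m$, and*

$$
\int_0^\infty\max_m\min\{F_m(u),\lambda_m^2L_m(u)^{-\nu}\}\frac{du}{u^2}\le\min_m\lambda_m, \tag{4}
$$

*then one predictor satisfies (2) with penalties $C_\nu\lambda_m$ for all such distributions. The constant depends only on $\nu$.*

For $\nu=2$ we need eleven replicates, and

$$
\lambda_m^2L_m(u)^{-2}=\max\{F_m(u)^2/\lambda_m^2,\ \|\Delta_m(u)\|^2\}. \tag{5}
$$

The theorem needs no superpopulation. Let $\mu=(y_1,\dots,y_N)$ be a fixed population with $|y_i|\le1$, whose regressors are known from the frame. Each replicate supplies the unbiased vector $(I_iy_i/\pi_i)$, where $I_i$ is the inclusion indicator and $\pi_i=EI_i$. Any positive diagonal matrix that dominates the covariance matrix of $(I_i/\pi_i)$ can serve as $W$.

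### 3.3 The charge per parameter

Now let $x$, which includes the design variables, have a known population distribution $P$. Let $w=w(x)>0$ be a known relative weight with $E_P(1/w)=1$. We make $n$ independent draws, taking $x$ from $P(dx)/w(x)$ and $y$ from its population distribution given $x$. We assume only that $E(y^2\mid x)\le1$. Write $\mu(x)=E(y\mid x)$ and $\|f\|^2=E_Pf(x)^2$.

The regressors $\phi=(\phi_1,\dots,\phi_M)^T$ are bounded and orthonormal under $P$, and model $p$ is spanned by the first $p$ of them. We assume that they are comparably dispersed at every weight:

$$
\kappa^{-1}I\preceq E_P(\phi\phi^T\mid w)\preceq\kappa I. \tag{6}
$$

Let $a_n$ be the infimum of the numbers $a$ for which some predictor satisfies

$$
E\|\widehat\mu-\mu\|^2\le\min_{1\le p\le M}\left\{\|Q_p\mu\|^2+\frac{ap}{n}\right\} \tag{7}
$$

for every permitted distribution of $y$ given $x$. Define $a_n^\circ$ in the same way for predictors confined to the span of $\phi$.

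Put $\delta(u)=E_P\{w1(w\le u)\}$ and

$$
\Gamma_M(a)=\int_0^\infty\delta(u)^2\min\left\{M,\frac{\delta(u)^2}{a^2}\right\}\frac{du}{u^2},\qquad
\delta_M=\inf\{a>0:\Gamma_M(a)\le a\}.
$$

By monotone convergence and Fubini's theorem, $\delta_M$ increases with $M$ to

$$
\delta_\infty=\left\{\int_0^\infty\delta(u)^4\frac{du}{u^2}\right\}^{1/3}
=\left\{E\,\frac{w_1w_2w_3w_4}{\max_iw_i}\right\}^{1/3},
$$

where the $w_i$ are independent copies of $w$ under $P$. With equal weights, every $\delta_M$ is one.

**Theorem 3.** *Under the assumptions of this subsection, there is a constant $C_\kappa$ depending only on $\kappa$ such that, with infinite values allowed,*

*(a) $a_n\le C_\kappa\delta_M$ for every $n\ge11$;*

*(b) $\liminf_{n\to\infty}a_n\ge\delta_M/C_\kappa$;*

*(c) $\liminf_{n\to\infty}a_n^\circ\ge E_Pw/(8\kappa)$.*

## 4. EXAMPLES

### 4.1 A sparsely sampled stratum

Take two strata with population shares $1-q$ and $q\le1/2$, the second sampled at $q^2$ times the rate of the first. The listed models have coefficients common to both strata, while the maximal model has separate ones. Up to scale, (1) has $W=\operatorname{diag}(I_M,q^{-2}I_M)$, and model $p$ is spanned by $(\sqrt{1-q}\,e_i,\sqrt q\,e_i)$ for $i\le p$. Then

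$$
\bar\delta=1-q+q^{-1},\qquad H_p=(2-q^2)p.
$$

Keeping only $u\ge q^{-2}$ in the integral gives $\mathcal K(4\lambda)\ge p\exp\{-16\lambda_p^2/(p\bar\delta^2)\}$. By Theorem 1(a), every attainable vector satisfies

$$
\lambda_p\ge\frac14\max\left[p,\ \bar\delta\left\{p\log_+\frac{p}{220\lambda_1}\right\}^{1/2}\right].
$$

Corollary 1 attains a multiple of $p+\bar\delta\sqrt{p\log p}$. If the smallest model is to have a bounded penalty, this is therefore the optimal order for large $p$. A model specified in advance would cost only order $p$, while its pseudo-likelihood fit costs $p\bar\delta$.

There is no single best penalty vector here. Lemma 2 below, applied to $P_M$, shows that the constant penalty $4M$ is also attainable. When $M$ is large and $\bar\delta$ is larger still, the analyst can protect either the small models or the large ones, but not both.

### 4.2 Heavy-tailed weights

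In section 3.3, suppose that $P(w>u)\sim cu^{-\alpha}$. For $\alpha<1$, $\delta(u)$ has order $u^{1-\alpha}$. Splitting $\Gamma_M(a)$ where $\delta(u)^2=Ma^2$ gives table 1.

**Table 1. Order of the Least Charge per Parameter in Large Samples, as $M$ Grows**

| Tail index | One model | $M$ nested models | Predictors within the listed models |
|---|---|---|---|
| $\alpha>1$ | $1$ | $1$ | at least $1$ |
| $3/4<\alpha\le1$ | $1$ | $1$ | $\infty$ |
| $\alpha=3/4$ | $1$ | $(\log M)^{1/3}$ | $\infty$ |
| $1/2<\alpha<3/4$ | $1$ | $M^{(3-4\alpha)/(2\alpha)}$ | $\infty$ |
| $\alpha\le1/2$ | $\infty$ | $\infty$ | $\infty$ |

A bound of the AIC form (7), uniform in $n$ and $M$, thus exists exactly when $\alpha>3/4$.

### 4.3 Alternatives

Theorem 3(c) covers every rule that selects or averages fits of the listed models, whether those fits use full, trimmed, flattened, or equal weights. It includes dAIC and cross-validation. Their charge can exceed the optimal one by an unbounded factor.

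General aggregation bounds, such as those of Dalalyan and Salmon (2012), keep the coefficient one in (2) but have a remainder proportional to $\|W\|$. That is of order $\bar\delta^2$ in the first example and is unbounded in the second. Amortila, Cao, and Krishnamurthy (2024) avoid weighting altogether, at the price of a multiple of the squared uniform approximation error.

## 5. DISCUSSION

The dAIC allowance has the right order when the design effects are comparable. When they are not, it can greatly overstate what a design must cost, and for nested Gaussian linear models (3) gives the true order. Model selection is itself part of that cost, as the thresholds $1/2$ and $3/4$ in table 1 show.

The results have limits. Our upper-bound constants are large, so the construction shows what is possible and is not yet a practical replacement for dAIC. The predictor needs $W$ or an upper bound on it, and in section 3.3 it uses the weight of the unit being predicted. Nonlinear models are covered only through approximation (1). Finally, the proof of Theorem 1(a) applies to any finite list of subspaces, but part (b) uses nesting. We do not have a characterization for arbitrary lists.

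## Appendix A: Proofs

In sections A.1–A.4 we use an eigenbasis of $W$, with eigenvalues $w_1,\dots,w_d$. For symmetric $A$, define

$$
H(A)=\sum_{i,k}A_{ik}^2\min(w_i,w_k)=\int_0^\infty\|\bar S_uA\bar S_u\|_F^2\,du=\int_0^\infty\operatorname{tr}\{(AW_u)^2\}\frac{du}{u^2}. \tag{A1}
$$

Both identities follow by integrating term by term. Thus $H_m=H(P_m)$, $H^{1/2}$ is a norm, and $H(A)\le H(A')$ whenever $0\preceq A\preceq A'$. Also, $F_m(u)$ and $\|\Delta_m(u)\|$ are nondecreasing in $m$ and $u$. The letter $C$ denotes universal constants.

### A.1 Necessity

The first lemma combines the constrained-risk argument of Brown and Low (1996) with the random-sign priors of minimax testing (Ingster and Suslina 2003).

**Lemma 1.** *If $\widehat\mu$ satisfies (2) in experiment (1), then for all $m$ and $u$,*

$$
E_0\|W_u^{1/2}\widehat\mu\|^2\ge\frac{F_m(u)e^{-4L_m(u)}}{4e^4}.
$$

*Proof.* Write $F=F_m(u)$ and $L=L_m(u)$, and assume $F>0$. Let $\rho_1\ge\rho_2\ge\cdots$ be the positive eigenvalues of $\Delta_m(u)$, with orthonormal eigenvectors $f_i$. The vectors $\rho_i^{-1/2}W_u^{1/2}f_i$ are orthonormal. For $\beta_i\ge0$ and independent uniform signs $\sigma_i$, set

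$$
\zeta=\sum_i\sigma_i(\beta_i/\rho_i)^{1/2}W_u^{1/2}f_i,\qquad\mu=W_u^{1/2}\zeta.
$$

Then $\|P_m\mu\|^2=\sum_i\beta_i\rho_i$. We can arrange that

$$
\sum_i\beta_i\rho_i=\lambda_m+\sqrt F,\qquad \ell:=\sum_i\min(\beta_i^2,\beta_i)\le2L+2.
$$

If $L=\lambda_m^2/F$, take $\beta_i=\rho_i(\lambda_m+\sqrt F)/F$. Otherwise take $\beta_i=\rho_i/\sqrt F$ and add $\lambda_m/\rho_1$ to $\beta_1$.

Expanding (2) gives $2E_\mu\langle\widehat\mu,\mu\rangle\ge\|P_m\mu\|^2-\lambda_m=\sqrt F$. Let $\Lambda_\mu$ be the likelihood ratio of $\mu$ against zero, and put $\psi=E_\sigma(\zeta\Lambda_\mu)$. Averaging over signs and applying Cauchy–Schwarz,

$$
\sqrt F\le2E_0\langle W_u^{1/2}\widehat\mu,\psi\rangle\le2\{E_0\|W_u^{1/2}\widehat\mu\|^2\,E_0\|\psi\|^2\}^{1/2}.
$$

For an independent copy of the signs, put $s=\langle\zeta,\zeta'\rangle=\sum_i\beta_i\sigma_i\sigma_i'$. Since $E_0(\Lambda_\mu\Lambda_{\mu'})=e^s$,

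$$
E_0\|\psi\|^2=E(se^s)=\Big(\prod_i\cosh\beta_i\Big)\sum_i\beta_i\tanh\beta_i\le\ell e^\ell\le e^{4L+4}.\qquad∎
$$

*Proof of Theorem 1(a).* We have $\int_0^\infty W_uu^{-2}du=I$, and (2) gives $E_0\|\widehat\mu\|^2\le\min_m\lambda_m$. Multiplying $\lambda$ by four multiplies each $L_m(u)$ by at least four. Maximizing the bound of Lemma 1 over $m$ and integrating therefore gives $\mathcal K(4\lambda)\le4e^4\min_m\lambda_m$, and $4e^4<220$.

Next take the prior $\mu\sim N(0,\Sigma)$ with $\Sigma=\frac12\int_0^\infty\bar S_uP_m\bar S_u\,du$, so that $\Sigma_{ik}=\frac12(P_m)_{ik}\min(w_i,w_k)$. The Bayes risk is

$$
\operatorname{tr}\Sigma-\operatorname{tr}\{\Sigma(\Sigma+W)^{-1}\Sigma\}\ge\operatorname{tr}\Sigma-\operatorname{tr}(\Sigma W^{-1}\Sigma).
$$

By (2), it is at most $\operatorname{tr}\Sigma-\operatorname{tr}(P_m\Sigma)+\lambda_m$. Hence

$$
\lambda_m\ge\operatorname{tr}(P_m\Sigma)-\sum_{i,k}\Sigma_{ik}^2/w_k\ge H_m/2-H_m/4.\qquad∎
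$$

### A.2 Linear predictors

The next lemma rotates a residual without changing its length, in the spirit of Theil (1965). Its matrix $R$ is the Gaussian transport map (Olkin and Pukelsheim 1982), and its inequality is a form of a known bound on the Bures distance (compare Braunstein and Caves 1994).

**Lemma 2.** *For symmetric $A\preceq I$, let $K_A=I-\{W(I-A)W\}^{1/2}W^{-1}$. Then*

$$
\|(I-K_A)\mu\|^2=\|\mu\|^2-\mu^TA\mu,\qquad\operatorname{tr}(K_AWK_A^T)\le2H(A).
$$

*Proof.* Direct multiplication gives $(I-K_A)^T(I-K_A)=I-A$. Put $R=W^{-1/2}\{W(I-A)W\}^{1/2}W^{-1/2}\succeq0$ and $X=I-R$. Then $K_A=W^{1/2}XW^{-1/2}$, and the trace to be bounded is

$$
c=\operatorname{tr}(X^2W)=\sum_{i,k}X_{ik}^2(w_i+w_k)/2.
$$

Since $W^{1/2}AW^{1/2}=W-RWR$,

$$
c\le\operatorname{tr}\{X^2(I+R)W\}=\sum_{i,k}X_{ik}A_{ik}\sqrt{w_iw_k}\le\sqrt c\,\Big(\sum_{i,k}A_{ik}^2\frac{2w_iw_k}{w_i+w_k}\Big)^{1/2}\le\sqrt{2cH(A)}.\qquad∎
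$$

### A.3 The adaptive predictor

We choose $A$ by a sequence of tests, in the manner of Lepski (1990), and apply $K_A$ to independent data.

**Reduction.** The problem is unchanged when $W$ and $\lambda$ are rescaled together, so assume $\min_m\lambda_m=1$. Choose $J$ with $2^J\ge\max_m\lambda_m$. For $j=0,\dots,J$, keep the largest model with $\lambda_m\le2^j$, relabel it $P_j$, and give it penalty $2^j$. Repeats are allowed.

Conditions (3) and (4) are preserved, because their integrands are nonincreasing in each penalty. Every original model lies in a retained one with at most twice its penalty. It therefore suffices to treat $\lambda_j=2^j$, with $H(P_j)\le2^j$.

**Trimmed fits.** Put $\Pi_0=P_0$ and $\Pi_j=P_j-P_{j-1}$. Let $B=2^{26}$ and $v_k=B2^k$. Write $S_{(k)}=S_{v_k}$ and $D_k=S_{(k+1)}-S_{(k)}$. The first integrand in (A1) is nonincreasing, so

$$
\|\bar S_{(k)}P_j\|^4=\|P_j\bar S_{(k)}P_j\|^2\le H(P_j)/v_k\le2^{j-k}/B. \tag{A2}
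$$

For $1\le j\le J$ and $k\ge j$, the matrix $P_jS_{(k)}P_j$ therefore has an inverse $G_{jk}$ on the range of $P_j$, with $\|G_{jk}\|\le2$. Extend it by zero and define

$$
T_{jk}=\Pi_jG_{jk}S_{(k)},\qquad N_{jk}=\Pi_j-T_{jk},\qquad t_{jk}=\|T_{jk}\mu\|^2.
$$

Thus $T_{jk}$ gives the last block of a trimmed fit of model $j$, and $N_{jk}$ gives what trimming misses. For large $k$, $N_{jk}=0$. Omitting subscripts on $G$ and $S$, we have $GSP_j=P_j$, $GQ_j=0$, and $P_jS(I-GS)=0$. Hence

$$
N_{jk}=\Pi_jG\bar SQ_j=\Pi_j\bar S-\Pi_j\bar SGS. \tag{A3}
$$

Also $T_{jk}WT_{jk}^T=\Pi_jG\Delta_j(v_k)G\Pi_j$, so

$$
\|T_{jk}WT_{jk}^T\|_F^2\le16F_j(v_k),\qquad\|T_{jk}WT_{jk}^T\|\le4\|\Delta_j(v_k)\|. \tag{A4}
$$

**Choice of $A$.** Suppose we have estimates $\widehat t_{jk}$ of $t_{jk}$ and a constant $\tau\ge1$, both specified in section A.4. Call $(j,k)$ *testable* if $F_j(v_k)\le4^j$. *Flag* it if it is not testable or if $\widehat t_{jk}>2\tau2^j$.

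Let $k_j$ be the first flagged $k\ge j$, or $\infty$ if there is none, and put $\gamma_j=2^{j-k_j}$. Let $b$ be the largest $j$ with $k_j=j$, or zero if there is none. Define

$$
A=P_b+\sum_{j>b}\left(\gamma_j\Pi_j+2N_{j,k_j-1}^TN_{j,k_j-1}\right)+\sum_{j\ge\max(b,1)}N_{j,k_j}^TN_{j,k_j}, \tag{A5}
$$

omitting terms with $k_j=\infty$.

**Lemma 3.** *For every outcome of the tests, $0\preceq A\preceq I$.*

*Proof.* For any vector $z$ and $k\ge j$, (A3) and (A2) give

$$
\begin{aligned}
\|N_{jk}z\|&\le2\|P_j\bar S_{(k)}z\|+2\|\bar S_{(k)}P_jz\|\\
&\le2B^{-1/4}\Big\{\sum_{l\ge j}2^{(j-l)/4}\|D_lz\|+\sum_{i\le j}2^{(i-j)/4}\|\Pi_iz\|\Big\}.
\end{aligned}
$$

Since $\sum_{i\ge0}2^{-i/4}<7$, Young's convolution inequality shows that, for any indices $l_j\ge j$,

$$
\sum_j\|N_{j,l_j}z\|^2\le28^2B^{-1/2}\|z\|^2\le\|z\|^2/6.
$$

Every term of $A-P_b$ vanishes on the range of $P_b$, and $\gamma_j\le1/2$ for $j>b$. Thus $0\preceq A-P_b\preceq(\frac12+\frac26+\frac16)Q_b$. ∎

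With an empty maximum taken as zero, define

$$
\Omega=\sum_{j\ge\max(b,1)}\gamma_j2^j,\qquad U_1=\sum_k v_k^{-1}\max\{F_j(v_k):(j,k)\text{ is not testable}\}.
$$

**Lemma 4.** *For a universal constant $C_1$, $H(A)\le C_1(1+U_1+\Omega)$.*

*Proof.* Consider either of the two sums $\sum_jN_{j,l_j}^TN_{j,l_j}$ in (A5), where $l_j$ is $k_j-1$ or $k_j$. By (A2),

$$
\|\Pi_j\bar S_{(l_j)}G_{j,l_j}S_{(l_j)}z\|^2\le(8\gamma_j/B)\|P_jS_{(l_j)}z\|^2.
$$

The second form in (A3) then gives

$$
\sum_jN_{j,l_j}^TN_{j,l_j}\preceq2Y+\sum_j\gamma_jS_{(l_j)}P_jS_{(l_j)},\qquad Y=\sum_j\bar S_{(l_j)}\Pi_j\bar S_{(l_j)}.
$$

Put $y_l=\|D_lYD_l\|_F$. Since $Y\succeq0$, Cauchy–Schwarz gives $\|D_lYD_{l'}\|_F^2\le y_ly_{l'}$. The eigenvalues of $W$ on the range of $D_l$ lie in $(v_l,2v_l]$, so

$$
H(Y)\le2\sum_{l,l'}2^{-|l-l'|/2}(\sqrt{v_l}\,y_l)(\sqrt{v_{l'}}\,y_{l'})\le12\sum_lv_ly_l^2.
$$

For given $l$, let $j$ be the largest index in $Y$ with $l_j\le l$. If there is none, $y_l=0$. Otherwise $D_lYD_l\preceq D_lP_jD_l$ and $v_lD_l\preceq W_{v_{l+1}}$, so

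$$
v_ly_l^2\le2F_j(v_k)/v_k,\qquad\text{where }k=l+1\ge k_j.
$$

The ratios $F_j(v_k)/v_k$ from untestable pairs sum to at most $U_1$. The others sum to at most $\sum_{j\ge\max(b,1)}\sum_{k\ge k_j}4^j/v_k=2\Omega/B$. Hence $H(Y)\le24(U_1+\Omega)$.

Each of $\gamma_j\Pi_j$ and $\gamma_jS_{(l_j)}P_jS_{(l_j)}$ has $H^{1/2}$-norm at most

$$
\gamma_j2^{j/2}\le\min(2^{j/2},\Omega2^{-j/2}),
$$

and these bounds sum over $j$ to at most $7\sqrt\Omega$. Finally, $H(P_b)\le2^b\le1+\Omega$, because $\gamma_b=1$ when $b\ge1$. Monotonicity and the triangle inequality for $H^{1/2}$ finish the proof. ∎

**Lemma 5.** *Let $\tau\ge8C_1$. Suppose that for each testable pair, with $y=\max(t_{jk},\tau2^j)$,*

$$
\Pr(|\widehat t_{jk}-t_{jk}|\ge y/2)\le\alpha_{jk}(\tau2^j/y)^2,\qquad\alpha_{jk}\le1. \tag{A6}
$$

*Let $Z_0$ be independent of the $\widehat t_{jk}$, with mean $\mu$ and covariance at most $2W$. Then $\widehat\mu=K_AZ_0$ satisfies, for $0\le m\le J$,*

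$$
E\|\widehat\mu-\mu\|^2\le\|Q_m\mu\|^2+C\tau(2^m+U_1+U_2),\qquad U_2=\sum_{(j,k)\ \mathrm{testable}}\alpha_{jk}4^j/v_k.
$$

*Proof.* Write $\mu^TA\mu=\|P_0\mu\|^2+\sum_{j\ge1}g_j$. Here $g_j\ge0$ collects the terms of (A5) with index $j$, including $\|\Pi_j\mu\|^2$ when $j\le b$. By Lemmas 2–4, the risk conditional on the tests is at most

$$
\|Q_m\mu\|^2+\sum_{j=1}^m(\|\Pi_j\mu\|^2-g_j)-\sum_{j>m}g_j+\frac\tau2(1+U_1+\Omega). \tag{A7}
$$

*Blocks $j\le m$.* Let $t_j^*=\sup\{t_{jk}:j\le k<k_j\}$, or zero if this set is empty. We claim that $\|\Pi_j\mu\|^2-g_j\le2t_j^*$. This is immediate for $j\le b$. For $j>b$ with $k_j$ finite, it follows from $\Pi_j=T_{j,k_j-1}+N_{j,k_j-1}$. For $k_j=\infty$, it follows from $T_{jk}=\Pi_j$ for large $k$.

Fix $s\ge4\tau2^j$. If $t_j^*>s$, then the first $k$ with $t_{jk}>s$ was not flagged. This $k$ is nonrandom, and not being flagged means that it is testable and $\widehat t_{jk}\le t_{jk}/2$. By (A6), $\Pr(t_j^*>s)\le(\tau2^j/s)^2$, so $Et_j^*\le5\tau2^j$.

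The first sum in (A7) thus has expectation at most $20\tau2^m$. These blocks contribute at most $2^{m+1}$ to $\Omega$.

*Blocks $j>m$.* A block that appears in $\Omega$ contributes $\gamma_j2^j=B4^j/v_{k_j}$. There are three cases.

1. Suppose $t_{j,k_j}\ge\tau2^j$. Then
$$
g_j\ge\gamma_j(\|\Pi_j\mu\|^2+\|N_{j,k_j}\mu\|^2)\ge\gamma_jt_{j,k_j}/2\ge(\tau/2)\gamma_j2^j,
$$
so $-g_j$ cancels the contribution in (A7).

2. Suppose instead that $(j,k_j)$ is not testable. For each $k$, the sum of $4^j$ over untestable pairs is at most $4/3$ times their largest $F_j(v_k)$. Such blocks contribute at most $4BU_1/3$ to $\Omega$.

3. Otherwise, a testable pair with $t_{jk}<\tau2^j$ was flagged. By (A6), this has probability at most $\alpha_{jk}$. The expected contribution to $\Omega$ is at most $BU_2$.

Taking expectations in (A7) proves the lemma. ∎

### A.4 Proofs of Theorems 1(b) and 2

It remains to verify (A6) and to bound $U_1+U_2$. For a testable pair, write $r=2^j$, $F=F_j(v_k)$, $\Delta=\Delta_j(v_k)$, $L=L_j(v_k)$, and $z=y/(\tau r)\ge1$. Drop the subscripts on $T$ and $t$. Since $\|\Delta\|\le\sqrt F\le r$,

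$$
L\ge1,\qquad r^2/L^2\le F\le r^2/L,\qquad\|\Delta\|\le r/L. \tag{A8}
$$

**Gaussian data.** Draw an independent $\xi\sim N(0,W)$ and put $Z_0=Z+\xi$ and $Z_1=Z-\xi$, as in Nemirovski (2000). These are independent $N(\mu,2W)$ vectors. Take $\widehat t=\|TZ_1\|^2-\operatorname{tr}\Sigma$, where $\Sigma=2TWT^T$.

For $\eta\sim N(0,\Sigma)$ and $s>0$, Lemma 1 of Laurent and Massart (2000) gives

$$
\Pr\left(\big|\|\eta\|^2-\operatorname{tr}\Sigma\big|>2\|\Sigma\|_F\sqrt s+2\|\Sigma\|s\right)\le2e^{-s}.
$$

Adding the normal tail bound for $2\langle T\mu,\eta\rangle$ and using (A4), we have, with probability at least $1-4e^{-s}$,

$$
|\widehat t-t|\le16\sqrt{Fs}+16\|\Delta\|s+8\sqrt{t\|\Delta\|s}.
$$

For $s=10^{-4}yL/r$, (A8) makes the right side less than $y/2$. Take $\tau=\max(8C_1,8\times10^4)$. Then $4e^{-s}\le4e^{-8zL}\le e^{-4L}z^{-2}$, so (A6) holds with $\alpha_{jk}=e^{-4L}$.

**Replicated data.** Reserve one replicate as $Z_0$. Let $\widehat t$ be the median of $\langle TZ_{2i-1},TZ_{2i}\rangle$ for $i=1,\dots,2\nu+1$, a use of medians that goes back to Nemirovsky and Yudin (1983). Each product has mean $t$ and, by (A4), variance at most $8t\|\Delta\|+16F$.

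By Chebyshev's inequality and (A8), a product errs by $y/2$ or more with probability at most $96/(\tau zL)$. The median does so only if $\nu+1$ products do, which has probability at most $\{384/(\tau zL)\}^{\nu+1}$. With the same $\tau$, (A6) holds with $\alpha_{jk}=L^{-\nu-1}$.

**Summation.** Let $\Phi(u)$ be the maximum over models in the integrand of (3) or (4), as appropriate. It is nondecreasing, so

$$
\sum_k\Phi(v_k)/v_k\le2\int_0^\infty\Phi(u)u^{-2}du\le2.
$$

An untestable pair has $L\le r^2/F<1$. In both settings this gives $F\le e\Phi(v_k)$, so $U_1\le2e$.

For a testable pair, (A8) gives $r^2e^{-2L}\le Fe^{-L}\le\Phi(v_k)$ in the Gaussian case. In the replicated case it gives $r^2L^{-\nu}\le F$, so $r^2L^{-\nu}\le\Phi(v_k)$. Setting $\nu=1$ for the Gaussian case, we obtain in both cases

$$
4^j\alpha_{jk}\le\min\left[4^j,\ \Phi(v_k)\{\Phi(v_k)/4^j\}^{1/\nu}\right].
$$

Splitting at $4^j=\Phi(v_k)$ gives two geometric series, whose total is at most $C_\nu\Phi(v_k)$. Hence $U_2\le2C_\nu$, and Lemma 5 proves both theorems. ∎

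### A.5 Proof of Theorem 3

**(a)** Assume $a=\delta_M<\infty$. Then $a>0$, and $\Gamma_M(a)\le a$ by monotone convergence.

Fix a large $u_0$ and replace $y$ by $y^*=y1(w\le u_0)$, whose regression function is $\mu^*$. Put $\bar w=a$ if $w\le a$ or $w>u_0$. Otherwise let $\bar w$ be $w$ rounded up to the next number $a2^i$. Let $\mathcal H\subset L^2(P)$ be spanned by the products of the $\phi_i$ with the indicators of the finitely many values of $\bar w$. Let $W$ be multiplication by $\bar w$ on $\mathcal H$.

Form eleven groups of $n'=\lfloor n/11\rfloor\ge n/22$ draws. For each group, define $Z\in\mathcal H$ by

$$
\langle Z,f\rangle=\frac1{\sqrt{n'}}\sum_iw(x_i)y_i^*f(x_i),\qquad f\in\mathcal H.
$$

Its mean is the projection of $\sqrt{n'}\mu^*$ on $\mathcal H$. Its covariance is at most $W$, since $\operatorname{Var}\langle Z,f\rangle\le E_P(\bar wf^2)$.

Put $\eta(u)=\max\{a,\delta(u)\}1(u\ge a)$. Then $E_P\{\bar w1(\bar w\le u)\}\le3\eta(u)$, so (6) gives $\Delta_p(u)\preceq3\kappa\eta(u)P_p$. Moreover,

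$$
\int_0^\infty\eta^2\frac{du}{u^2}\le\int_0^\infty\eta^2\min(M,\eta^2/a^2)\frac{du}{u^2}\le a+\Gamma_M(a)\le2a.
$$

Take $\lambda_p=18\kappa^2ap$. Then $H_p\le\lambda_p$. By (5), the maximum in (4) with $\nu=2$ is at most $9\kappa^2\eta^2\min(M,\eta^2/a^2)$, so (4) holds.

Apply Theorem 2, divide by $n'$, and add the squared distance of $\mu^*$ from $\mathcal H$ to both sides. This gives

$$
E\|\widehat\mu-\mu^*\|^2\le\min_p\{\|Q_p\mu^*\|^2+C\kappa^2ap/n\}.
$$

Finally, $\|\mu\|\le1$ and $\|\mu-\mu^*\|^2\le P(w>u_0)$. For large enough $u_0$, replacing $\mu^*$ by $\mu$ changes each side by at most $a/n$, uniformly over the permitted distributions. This proves (a).

**(b)** Let $a>\liminf a_n$, so that (7) is achieved for arbitrarily large $n$. Take $y=\pm1$. Let $W_u$ be multiplication by $w1(w\le u)$ on $L^2(P)$, and define $F_p(u)$ and $L_p(u)$ from it with $\lambda_p=ap$.

Repeat the proof of Lemma 1 for $\sqrt n\,\widehat\mu$, with $\sqrt n\,\mu=W_u^{1/2}\zeta$. For any finite set of pairs $(p,u)$, these alternatives satisfy $|\mu|\le1$ when $n$ is large, because the regressors are bounded. The only change is that

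$$
E_0(\Lambda_\mu\Lambda_{\mu'})=\{1+E_P(\mu\mu'/w)\}^n=(1+s/n)^n.
$$

All moments of $s$ are nonnegative, so $E\{s(1+s/n)^n\}\le E(se^s)$. The bound of Lemma 1 therefore holds for these pairs.

Put $\Phi(u)=\max_pF_p(u)e^{-4L_p(u)}$. We have $\sum_{k\in\mathbb Z}2^{-k}W_{2^k}\preceq2I$ and $nE_0\|\widehat\mu\|^2\le a$. Summing over any finite set of integers $k$, and then letting the set grow, gives

$$
\int_0^\infty\Phi(u)\frac{du}{u^2}\le\sum_k2^{-k}\Phi(2^k)\le8e^4a.
$$

By (6), $F_p(u)\ge p\delta(u)^2/\kappa^2$. Where $\delta(u)\ge a$, choose $p=\min\{M,\lfloor\delta(u)^2/a^2\rfloor\}$. Then $L_p(u)\le\kappa^2$, and

$$
\Phi(u)\ge\frac{e^{-4\kappa^2}}{2\kappa^2}\,\delta(u)^2\min\{M,\delta(u)^2/a^2\}.
$$

Since $\delta(u)\le u$, the region where $\delta(u)<a$ contributes at most $\int_0^\infty\min(u,a)^2u^{-2}du=2a$ to $\Gamma_M(a)$. Hence $\Gamma_M(a)\le C_\kappa a$ with $C_\kappa\ge1$. As $\Gamma_M$ is nonincreasing, $\delta_M\le C_\kappa a$. This proves (b).

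**(c)** Fix $u$ with $\delta(u)>0$, and let $\Sigma=E_P\{w1(w\le u)\phi\phi^T\}\succeq\delta(u)I/\kappa$. For large $n$, take $y=\pm1$ with

$$
\mu=t\,w1(w\le u)\,\phi^T\Sigma^{-1}e_1,\qquad t=\{\delta(u)/(\kappa n)\}^{1/2}.
$$

Then $P_M\mu=t\phi_1$ and $E_0\Lambda_\mu^2\le(1+1/n)^n\le e$. If $\widehat\mu$ lies in the span of $\phi$ and satisfies (7), the case $p=1$ gives $E_\mu\|\widehat\mu-t\phi_1\|^2\le a/n$ and $E_0\|\widehat\mu\|^2\le a/n$. Therefore

$$
t\le E_\mu\|\widehat\mu-t\phi_1\|+E_0(\Lambda_\mu\|\widehat\mu\|)\le(1+\sqrt e)\sqrt{a/n}.
$$

Thus $a\ge\delta(u)/(8\kappa)$. Letting $n\to\infty$ and then $u\to\infty$ proves (c). ∎

## References

Akaike, H. (1974), "A New Look at the Statistical Model Identification," *IEEE Transactions on Automatic Control*, 19, 716–723.

Amortila, P., T. Cao, and A. Krishnamurthy (2024), "Mitigating Covariate Shift in Misspecified Regression with Applications to Reinforcement Learning," arXiv:2401.12216.

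Barron, A., L. Birgé, and P. Massart (1999), "Risk Bounds for Model Selection via Penalization," *Probability Theory and Related Fields*, 113, 301–413.

Braunstein, S. L., and C. M. Caves (1994), "Statistical Distance and the Geometry of Quantum States," *Physical Review Letters*, 72, 3439–3443.

Brown, L. D., and M. G. Low (1996), "A Constrained Risk Inequality with Applications to Nonparametric Functional Estimation," *Annals of Statistics*, 24, 2524–2535.

Cavalier, L., and Y. Golubev (2006), "Risk Hull Method and Regularization by Projections of Ill-Posed Inverse Problems," *Annals of Statistics*, 34, 1653–1677.

Dalalyan, A. S., and J. Salmon (2012), "Sharp Oracle Inequalities for Aggregation of Affine Estimators," *Annals of Statistics*, 40, 2327–2355.

Ge, J., S. Tang, J. Fan, C. Ma, and C. Jin (2023), "Maximum Likelihood Estimation Is All You Need for Well-Specified Covariate Shift," arXiv:2311.15961.

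Gendre, X. (2014), "Model Selection and Estimation of a Component in Additive Regression," *ESAIM: Probability and Statistics*, 18, 77–116.

Holbrook, A., T. Lumley, and D. Gillen (2020), "Estimating Prediction Error for Complex Samples," *Canadian Journal of Statistics*, 48, 204–221.

Ingster, Y. I., and I. A. Suslina (2003), *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, New York: Springer.

Kish, L. (1965), *Survey Sampling*, New York: Wiley.

Laurent, B., and P. Massart (2000), "Adaptive Estimation of a Quadratic Functional by Model Selection," *Annals of Statistics*, 28, 1302–1338.

Lepski, O. V. (1990), "On a Problem of Adaptive Estimation in Gaussian White Noise," *Theory of Probability and Its Applications*, 35, 454–466.

Leung, G., and A. R. Barron (2006), "Information Theory and Mixing Least-Squares Regressions," *IEEE Transactions on Information Theory*, 52, 3396–3410.

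Lumley, T., and A. Scott (2015), "AIC and BIC for Modeling with Complex Survey Data," *Journal of Survey Statistics and Methodology*, 3, 1–18.

Mourtada, J., and S. Gaïffas (2022), "An Improper Estimator with Optimal Excess Risk in Misspecified Density Estimation and Logistic Regression," *Journal of Machine Learning Research*, 23(31), 1–49.

Nemirovski, A. (2000), "Topics in Non-Parametric Statistics," in *Lectures on Probability Theory and Statistics*, Lecture Notes in Mathematics 1738, Berlin: Springer.

Nemirovsky, A. S., and D. B. Yudin (1983), *Problem Complexity and Method Efficiency in Optimization*, New York: Wiley.

Olkin, I., and F. Pukelsheim (1982), "The Distance Between Two Random Vectors with Given Dispersion Matrices," *Linear Algebra and Its Applications*, 48, 257–263.

Rao, J. N. K., and A. J. Scott (1984), "On Chi-Squared Tests for Multiway Contingency Tables with Cell Proportions Estimated from Survey Data," *Annals of Statistics*, 12, 46–60.

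Shimodaira, H. (2000), "Improving Predictive Inference Under Covariate Shift by Weighting the Log-Likelihood Function," *Journal of Statistical Planning and Inference*, 90, 227–244.

Theil, H. (1965), "The Analysis of Disturbances in Regression Analysis," *Journal of the American Statistical Association*, 60, 1067–1079.

Zhang, Y., T. Xie, and X. Zhang (2026), "Handling Covariate Shift by Model Averaging," arXiv:2608.14025.
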